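\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib,algorithm,algorithmic}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ind}{\mathbbm{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Cube-Root Barrier for Polynomial-Time Concordance-Assisted Learning with Lipschitz Links, Assuming Sparse Noisy Parities Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concordance-assisted learning (CAL) ranks patients by a linear index when their benefit from treatment is an unknown increasing function of that index. It estimates the index at the root-$n$ rate, but it is hard to compute, and its high-dimensional substitutes are biased or have slower guarantees. We show that this loss can be unavoidable. We consider sparse models with bounded data, a bi-Lipschitz link, a bounded index density and a concordance function that decreases quadratically away from its maximum. For fixed sparsity and dimension polynomial in $n$, exact CAL has error $O(\sqrt{\log n/n})$ on these models, and we give a polynomial-time algorithm with error $O(n^{-1/3})$. Our main theorem shows that the exponent $1/3$ cannot be improved. Assuming that sparse noisy parities are hard to learn, no algorithm whose running time is a polynomial of fixed degree has error $n^{-1/3-\varepsilon}$ for all values of the sparsity and the model constants. A corresponding barrier holds for arbitrary nonlinear ranking rules. The gap disappears when the link has a H\"older continuous derivative of any positive order. The root-$n$ rate is then attained in polynomial time under the same design conditions, provided the sparsity and the log-dimension are at most a small power of $n$.
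\end{abstract}

\section{Introduction}
\label{sec:intro}

Patients respond differently to the same treatment, so a treatment rule should favor those who gain the most. Let $(Y_i,X_i,A_i)$, $i=1,\dots,n$, be i.i.d.\ outcomes, covariates in $\mathbb R^d$ and binary treatments. Without unmeasured confounding, the gain is the \emph{contrast function} $D(X)=E[Y|A=1,X]-E[Y|A=0,X]$. Given the propensity score $\pi$ and any fixed function $v$, the variable
\[
w_i=\frac{\{Y_i-v(X_i)\}\{A_i-\pi(X_i)\}}{\pi(X_i)\{1-\pi(X_i)\}}
\]
has conditional mean $D(X_i)$. Concordance-assisted learning (CAL), due to \cite{CAL}, assumes that
\begin{equation}\label{eq:model}
D(X)=Q(\beta^{*T}X)
\end{equation}
for an unknown increasing \emph{link} $Q$. It maximizes the sample version of the \emph{concordance function}
\[
C(\beta)=E\{[D(X_1)-D(X_2)]\ind(\beta^TX_1>\beta^TX_2)\}.
\]
A monotone link can in general be estimated only at the rate $n^{-1/3}$. CAL never estimates it. Like the rank estimators of \cite{CS}, it reaches the rate $n^{-1/2}$ for $\beta^*$ in fixed dimension.

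The sample concordance is a step function, which is an obstacle when $d$ is large. \cite{SCAL} replaced the indicator by the hinge loss, at the cost of a bias. \cite{SMCAL}, building on \cite{Han}, replaced it by a sigmoid. The rate obtained there is $(s_n^2\log d/n)^{1/4}$, where $s_n$ is a sparsity level, for a minimizer over a neighborhood of $\beta^*$. These papers raise a common question: can any efficient algorithm keep the root-$n$ accuracy of CAL?

Work on the monotone single index model has not settled it. Fast rates for ranking \citep{CLV} and finite-sample bounds for rank correlation \citep{MaCai} concern global optimizers. \cite{BGH} obtain the root-$n$ rate in fixed dimension under smoothness conditions. The closest result is that of \cite{Dai}, whose sparse variant of the Isotron \citep{KS} runs in polynomial time and has error $O(s^{1/2}n^{-1/3}\log(nd))$ for Lipschitz links. Their simulations suggest that $n^{-1/3}$ is tight for their algorithm when the link is not smooth, and they ask whether smoothness improves its rate.

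We answer the question on a class of models with bounded data, a bi-Lipschitz link, a bounded index density and a quadratic concordance gap (Assumption \ref{asm:model}). Let $\beta^*$ be $s$-sparse, and write
\[
\delta_n=\sqrt{s\log(dn)/n}.
\]
Exact CAL has error $O(\delta_n)$ on this class (Theorem \ref{thm:cal}). A polynomial-time algorithm, which needs no initial estimate, has error $O(\delta_n+n^{-1/3})$ (Theorem \ref{thm:alg}). Our main result is that the extra term is the price of computation. For each $s$ and $\varepsilon$, once the model constants are large enough, an estimator with error $n^{-1/3-\varepsilon}$ can be turned into a learner of $(s-1)$-sparse noisy parities (Theorem \ref{thm:red}). Under the usual hardness assumption for that problem, no surrogate loss, smoothing scheme or other efficient method has a better exponent than $1/3$ on all these classes (Theorem \ref{thm:main}). In contrast, if $Q'$ is H\"older continuous and $s\log(dn)$ is at most a small power of $n$, the rate $\delta_n$ is attained in polynomial time (Theorem \ref{thm:smooth}).

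Our lower bound differs from earlier work in three ways. First, it applies to all efficient algorithms, including those that return nonlinear rules. Second, the gaps known for Gaussian single index models \citep{Damian} concern the sample size needed to start learning. Ours is a gap in the exponent of $n$, and it persists when $n$ is an arbitrarily large power of $d$. Third, hardness results for Massart noise \citep{CKMY,DKMR} use regression functions of which only the sign is tied to the index. They inspired our construction, but here the whole regression function must be increasing in the index, and the index must remain root-$n$ estimable.

Section \ref{sec:meth} gives the set-up and the algorithm. Section \ref{sec:rates} states the upper and lower bounds, and Section \ref{sec:conc} concludes. All proofs are in the supplementary material.

\section{Methods}
\label{sec:meth}

\subsection{The Model Set-up}

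We observe i.i.d.\ pairs $(X_i,w_i)$ with $E[w|X]=D(X)$ as in (\ref{eq:model}), and we fix the scale by $\beta_1^*=1$. Let
\[
\mathcal H_m=\{\beta\in\mathbb R^d:\beta_1=1,\ \|\beta\|_0\le m\}.
\]
The \emph{regret} of a score $f:\mathbb R^d\to\mathbb R$ is
\begin{equation}\label{eq:regret}
R(f)=E\big[\{D(X_1)-D(X_2)\}_+\{1-\sign(f(X_1)-f(X_2))\}\big],
\end{equation}
where $\sign(0)=0$. For $f(x)=\beta^Tx$ we write $R(\beta)$, and symmetry gives $R(\beta)=C(\beta^*)-C(\beta)$. If only the highest-scoring fraction $q$ of the patients can be treated, then $R(f)/2$ is the loss in mean outcome from using $f$ in place of $D$, averaged over $q\in[0,1]$.

The \emph{exact CAL estimator} $\hat\beta_{\rm CAL}$ is any maximizer over $\mathcal H_s$ of
\[
\hat C(\beta)=\frac1{n^2}\sum_{i,j}(w_i-w_j)\ind(\beta^TX_i>\beta^TX_j).
\]

Let $\X$ be the design matrix and $\mathbf e_j$ the $j$th unit vector. Write $\langle a,b\rangle_n=a^Tb/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. A vector $f\in\mathbb R^n$ is \emph{$\beta$-monotone} if $f_i\le f_j$ whenever $\beta^TX_i\le\beta^TX_j$. The isotonic regression of $w$ on $\X\beta$ is the projection of $w$ onto the cone of these vectors. Running time counts elementary operations on real numbers and draws of uniform variables. Remark \ref{rmk:bits} treats finite precision in the lower bound.

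\subsection{Isotonic Mirror Descent Algorithm}

Algorithm \ref{alg} uses the concordance only to choose among candidates. The candidates come from the Isotron direction of \cite{KS}, applied over shrinking $L_1$ balls as in \cite{ANW}. A greedy form of Maurey's approximation keeps them sparse. The integer $\kappa$ and the radius $L$ are constants, and the algorithm takes $O(sdn^2\log^2n)$ operations.

\begin{algorithm}[ht]
\caption{Isotonic Mirror Descent}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\beta^0=\mathbf e_1$ and $r=L$.
\FOR{$\lceil\log_2(nL)\rceil+1$ epochs}
\STATE Set $\varrho=2\sqrt s\,r$, $\mathcal V=\{\pm\varrho\mathbf e_j:2\le j\le d\}$ and $\theta=\varrho^{-1}\sqrt{\log(2d)/n}$.
\FOR{$t=1,\dots,n$}
\STATE Let $b_t$ be the average of $v\in\mathcal V$ with weights proportional to $\exp(\theta\sum_{t'<t}g_{t'}^Tv)$.
\STATE For $l=1,\dots,\kappa s$, let $v_l\in\mathcal V$ minimize $\langle\X v,\X\sum_{l'<l}(v_{l'}-b_t)\rangle_n$. Set $\tilde b_t=(\kappa s)^{-1}\sum_lv_l$ and $\beta_t=\beta^0+\tilde b_t$.
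\STATE Let $\hat\mu_t$ be the isotonic regression of $w$ on $\X\beta_t$. Set $g_t=\X^T(w-\hat\mu_t)/n$.
\ENDFOR
\STATE Let $\tilde\beta$ be the $\beta_t$ with the largest $\hat C$. Replace $\beta^0$ by a point of $\mathcal H_s$ nearest to $\tilde\beta$, and $r$ by $r/2$.
\ENDFOR
\STATE Return the $\beta_t$ with the largest $\hat C$ over all epochs.
\end{algorithmic}
\end{algorithm}

\section{Convergence Rates of the Estimated Coefficients}
\label{sec:rates}

For $2\le s\le\min(\bar s,d)$ and $L\ge2$, let $\mathcal P(d,s,\bar s,L)$ be the class of distributions that satisfy (\ref{eq:model}) and the following conditions.

\begin{assumption}\label{asm:model}$ $

(A1) $\|X\|_\infty\le1$, $|w|\le1$, $\beta^*\in\mathcal H_s$ and $\|\beta^*\|_2\le L$.

(A2) $L^{-1}\le\{Q(t)-Q(t')\}/(t-t')\le L$ for all real $t\ne t'$.

(A3) $\beta^{*T}X$ has a density bounded by $L$.

(A4) $R(\beta)\ge L^{-1}\min(\|\beta-\beta^*\|_2^2,1)$ for all $\beta\in\mathcal H_{\bar s}$.
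\end{assumption}

\begin{remark}
By (\ref{eq:regret}), $R$ is nondecreasing along every ray from $\beta^*$. So (A4) follows from a quadratic lower bound on a fixed neighborhood of $\beta^*$, which is how \cite{SMCAL} uses a Hessian condition. Discrete covariates are allowed, as long as the index has a density.
\end{remark}

In the upper bounds, $c,c_1,\dots$ and the constants in $\lesssim$ depend only on $L$, and in Section \ref{ssec:smooth} also on $\alpha$. We assume that $n$ and $1/\delta_n$ exceed such a constant. \emph{With high probability} means with probability at least $1-c/n$.

\subsection{Lipschitz Cases}
\label{ssec:lip}

\subsubsection{Attainable Rates}
\label{sssec:upper}

Put $u=\X\beta^*$, $\mu_i=Q(u_i)$ and $\xi=w-\mu$. The $u_i$ lie in the interval $I=Q^{-1}([-1,1])$, whose length is at most $2L$. Define
\[
R_n(\beta)=\frac1{n^2}\sum_{i,j}(\mu_i-\mu_j)_+\{1-\sign(\beta^T(X_i-X_j))\}.
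\]
The next lemma collects the stochastic bounds that we need.

\begin{lemma}\label{lem:unif}
Assume (A1)--(A3). Let $m\ge s$ and $\delta=\sqrt{m\log(dn)/n}$. With high probability the following hold for all $\beta\in\mathcal H_m$, all $e\in\mathbb R^n$ and all $\beta$-monotone $f\in I^n$, with constants that do not depend on $m$.
\begin{enumerate}
\item[(a)] $R(\beta)\lesssim R_n(\beta)+\delta^2$.
\item[(b)] $|\hat C(\beta^*)-\hat C(\beta)-R_n(\beta)|\le R_n(\beta)/2+c\delta^2$.
\item[(c)] $n^{-2}\sum_{i,j}|u_i-u_j|\ind(|u_i-u_j|\le|e_i|+|e_j|)\lesssim\|e\|_n^2+\delta^2$.
\item[(d)] $R_n(\beta)\lesssim\|u-f\|_n^2+\delta^2$.
\item[(e)] $|\langle\xi,u-f\rangle_n|\le\|u-f\|_n^2/(2L)+c(\delta^2+n^{-2/3})$.
\item[(f)] $\|\X^T\xi\|_\infty/n\lesssim\sqrt{\log(dn)/n}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Error Rate of Exact CAL]\label{thm:cal}
Under Assumption \ref{asm:model}, with high probability,
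\[
R(\hat\beta_{\rm CAL})\lesssim\delta_n^2,\qquad\|\hat\beta_{\rm CAL}-\beta^*\|_2\lesssim\delta_n .
\]
\end{theorem}

\begin{theorem}[Error Rate in Polynomial Time]\label{thm:alg}
Let $\kappa$ be a large enough integer depending on $L$, and let Assumption \ref{asm:model} hold with $\bar s\ge(\kappa+1)s$. With high probability the output $\hat\beta$ of Algorithm \ref{alg} satisfies
\[
R(\hat\beta)\lesssim\delta_n^2+n^{-2/3},\qquad\|\hat\beta-\beta^*\|_2\lesssim\delta_n+n^{-1/3}.
\]
\end{theorem}

\begin{remark}
That a bounded density yields nearly parametric ranking regret was found by \cite{CLV}, and Theorem \ref{thm:cal} is a version of this for CAL. In Theorem \ref{thm:alg} the term $n^{-1/3}$ carries no factor of $s$ or $\log d$, unlike in \cite{Dai}. The assumptions differ, however. In particular, they do not bound the slope of $Q$ from below.
\end{remark}

\subsubsection{Computational Lower Bound}
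\label{sssec:lower}

In the problem ${\rm Parity}(N,k,\eta)$ there is an unknown set $S$ of $k$ out of $N$ variables. We may draw independent examples $(\omega,y)$, where $\omega$ is uniform on $\{-1,1\}^N$ and $y$ is $\prod_{j\in S}\omega_j$ with its sign flipped independently with probability $\eta$. An algorithm solves the problem if, for every $S$, it returns $S$ with probability at least $2/3$. The following reduction is unconditional.

\begin{theorem}[Reduction from Sparse Parities]\label{thm:red}
Fix an integer $s\ge2$, $\varepsilon\in(0,1/6]$ and $\eta\in(0,1/2)$. There is $L=L(s,\varepsilon)$ such that the following holds for all large $n$ and all $s\le d\le\exp(n^{1/13})$. Suppose that a procedure runs in time $T$ on $n$ observations. Suppose also that, under every distribution in $\mathcal P(d,s,n^{1/4},L)$, it has probability at least $2/3$ of returning
\begin{enumerate}
\item[(i)] a vector $\hat\beta$ with $\|\hat\beta-\beta^*\|_\infty\le n^{-1/3-\varepsilon}$, or
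\item[(ii)] a score $\hat f$, which can be evaluated in time $T$, with $R(\hat f)\le n^{-2/3-2\varepsilon}$.
\end{enumerate}
Then ${\rm Parity}(d-1,s-1,\eta)$ can be solved in time $O(n(T+d))$, with a constant depending on $s$, $\varepsilon$ and $\eta$.
\end{theorem}

\begin{assumption}\label{asm:hard}
There is a rational $\eta\in(0,1/2)$ with the following property. For every $a$ there is a $k$ such that no randomized algorithm solves ${\rm Parity}(N,k,\eta)$ in time $O(N^a)$ for all large $N$.
\end{assumption}

\begin{remark}
Sparse noisy parity is a standard source of hardness in learning theory. It is at least as hard as learning juntas under the uniform distribution \citep{FGKP}. Known algorithms, such as that of \cite{Valiant}, take time $N^{\Omega(k)}$. Assumption \ref{asm:hard} asks only that the exponent be unbounded in $k$.
\end{remark}

Call a procedure \emph{efficient} if its running time, and the time to evaluate its output, are at most $c(s,L)(nd)^a$. Here $c(s,L)$ is arbitrary, and $a$ does not depend on $s$ or $L$. The procedure may know $s$ and $L$. Algorithm \ref{alg} is efficient.

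\begin{theorem}[Cube-Root Barrier]\label{thm:main}
Let $\gamma>0$ and $d=\lceil n^\gamma\rceil$.
\begin{enumerate}
\item[(a)] For all fixed $s$ and $L$, uniformly over $\mathcal P(d,s,n^{1/4},L)$ and with high probability, exact CAL has error $O(\sqrt{\log n/n})$ and Algorithm \ref{alg} has error $O(n^{-1/3})$. Their regrets are $O(\log n/n)$ and $O(n^{-2/3})$.
\item[(b)] Let Assumption \ref{asm:hard} hold. For every efficient estimator $\hat\beta$ and every $\varepsilon>0$ there are $s$ and $L$ such that, for infinitely many $n$,
\[
\sup_{P\in\mathcal P(d,s,n^{1/4},L)}P\big(\|\hat\beta-\beta^*\|_2>n^{-1/3-\varepsilon}\big)>1/3 .
\]
The same holds for every efficient score $\hat f$ and the event $R(\hat f)>n^{-2/3-2\varepsilon}$.
\end{enumerate}
\end{theorem}

We now describe the hard distributions. The range of the index is cut into $K$ windows, and each window holds two subgroups whose contrasts differ by $O(1/K)$. When $K\gg n^{1/3}$, the $n/K$ subjects in a window cannot detect this difference, so information must be pooled across windows. The vector $\beta^*$ decides whether the difference is zero, but the link is free to choose its size. We choose the sizes so that each window is statistically a degraded copy of one noisy parity example.

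Let $k=s-1$, and label the parity variables $2,\dots,d$. Let $M$ and $K$ be the smallest powers of two with $M\ge6k+6$ and $K\ge n^{1/3+\varepsilon/2}$. Put
\[
h=\frac1{MK},\qquad a_l=\frac{l-1}K\quad(1\le l\le K),\qquad J=\lceil2/\varepsilon\rceil .
\]
Let $\chi:\{2,\dots,d\}\to\{1,\dots,k\}$ be a coloring under which $S$ has one element of each color. As in \cite{AYZ}, such a coloring will be found by random guessing.

\emph{Covariates.} Take $K$ examples $(\omega_l,y_l)$. Independently for each $l$ and $j$, set $z_{lj}=0$ with probability $2/3$ if $\omega_{lj}=1$, and set $z_{lj}=1$ in all other cases. Draw independent fair bits $\sigma_{l,i,0},\sigma_{l,i,1}\in\{0,1\}$ for $l\le K$ and $i\le k$. Define
\[
x_{lj}=\frac{2z_{lj}+\sigma_{l,\chi(j),z_{lj}}}3,\qquad o_l=\sum_{i=1}^k\sigma_{l,i,0},
\]
\[
\psi_l=3\sum_{j\in S}x_{lj}-o_l=\sum_{j\in S}z_{lj}\,(2+\sigma_{l,\chi(j),1}-\sigma_{l,\chi(j),0}).
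\]
Thus $\psi_l\in\{0,\dots,3k\}$, and $\psi_l=0$ exactly when $z_{lj}=0$ for all $j\in S$. A subject has a uniform window $l$, a uniform position $U\in[0,1]$ and a uniform type $B\in\{0,1\}$, all independent. Its covariates, and the true coefficients, are
\begin{equation}\label{eq:design}
X=(a_l+hU-2hBo_l,\ Bx_l),\qquad\beta^*=\mathbf e_1+6h\sum_{j\in S}\mathbf e_j .
\end{equation}
Hence $\beta^{*T}X=a_l+h(U+2B\psi_l)$. The covariates can be generated without knowing $S$.

\emph{Link.} The next lemma supplies the sizes of the differences. It uses moment matching, a device familiar from minimax lower bounds \citep{LNS}.

\begin{lemma}\label{lem:mom}
Let $\nu$ be uniform on $\{1/(J+1),2/(J+1),\dots,1\}$. There is a rational $\tau\in(0,1)$, depending only on $J$, with the following property. For every $p\in[3/8,1]$, some probability measure $\nu_p$ on $[\tau,1]$ satisfies $\int t^jd\nu_p=p\int t^jd\nu$ for $1\le j\le J$.
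\end{lemma}

Let $\nu_0$ be the point mass at $0$. Call $t=(t_1,\dots,t_K)$ \emph{admissible} if $t_l=0$ when $\psi_l=0$, and $t_l\in[\tau,1]$ otherwise. Let $q_l$ be the piecewise linear function on $[0,M]$ through the points
\[
(0,0),\quad(1,\tau/2),\quad(2\psi_l,t_l),\quad(2\psi_l+1,t_l+\tau/2),\quad(M,M/2).
\]
When $\psi_l=0$, the third and fourth points repeat the first two. Set $Q(a_l+hv)=a_l/2+hq_l(v)$ for $v\in[0,M]$, and $Q(v)=v/2$ outside $[0,1]$. Then
\begin{equation}\label{eq:contrast}
D(X)=a_l/2+h\tau U/2+hBt_l\in[0,1/2].
\end{equation}
Let $P_t$ be the law of $(X,w)$, where $w\in\{-1,1\}$ has conditional mean $D(X)$.

\begin{lemma}\label{lem:class}
There is $L=L(s,\varepsilon)$ such that, with probability $1-o(1)$ over $(z,\sigma)$, we have $P_t\in\mathcal P(d,s,n^{1/4},L)$ for every admissible $t$.
\end{lemma}

\begin{lemma}\label{lem:sim}
Let $p_l=\{1-(-1/2)^{\sum_{j\in S}z_{lj}}\}/2$. From $\chi$, $z$, $\sigma$ and $y_1,\dots,y_K$, without knowing $S$, one can generate $n$ pairs $(X_i,w_i)$ in time $O(nd)$ with the following property. Conditionally on $(z,\sigma)$, their joint law is within total variation distance $o(1)$ of the law obtained by drawing $t_l\sim\nu_{p_l}$ independently and then taking $n$ i.i.d.\ observations from $P_t$.
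\end{lemma}

Here $p_l=0$ if $\psi_l=0$, and $p_l\in[3/8,3/4]$ otherwise. So the vector $t$ in Lemma \ref{lem:sim} is admissible.

\begin{remark}
Each $P_t$ arises from a randomized trial with a binary outcome. Draw a fair $A\in\{0,1\}$ independently, and set $Y=\{1+w(2A-1)\}/2$ and $v\equiv1/2$. The lower bound therefore covers procedures that use all of $(Y,X,A)$. The proof also covers exact variable selection, although the nonzero coefficients are at least of order $n^{-1/3-\varepsilon/2}$, which is far above $\delta_n$.
\end{remark}

\begin{remark}\label{rmk:scope}
The lower bound is a worst-case statement, and $L$ grows with $s$ and $1/\varepsilon$. The hard distributions have a bounded index density, but not the uniformly smooth index densities assumed by \cite{SMCAL}. We claim no barrier under that stronger assumption.
\end{remark}

\subsection{Smooth Cases}
\label{ssec:smooth}

The slopes of the hard links change by a constant amount over distances of order $h$. The following condition excludes this.

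\begin{assumption}\label{asm:smooth}
For a known $\alpha\in(0,1]$, $Q$ is differentiable and $|Q'(t)-Q'(t')|\le L|t-t'|^\alpha$ for all $t,t'$.
\end{assumption}

\begin{theorem}[Error Rate in Smooth Cases]\label{thm:smooth}
Let $\kappa$ be a large enough integer depending on $L$. Let Assumptions \ref{asm:model} and \ref{asm:smooth} hold with $\bar s\ge(\kappa+1)s$, and suppose that $s\log(dn)\le n^{\alpha/144}$. There is an efficient estimator such that $\|\hat\beta-\beta^*\|_2\lesssim\delta_n$ with high probability.
\end{theorem}

\begin{remark}
Replacing $Q$ by another link that satisfies (A2) changes $R$ by a factor of at most $L^2$. So the designs (\ref{eq:design}) still satisfy (A4), with a larger constant, when the link is smooth. They are then covered by Theorem \ref{thm:smooth}. Under Assumption \ref{asm:hard}, the exponent attainable by efficient estimators jumps from $1/3$ at $\alpha=0$ to $1/2$, up to a logarithmic factor, at every $\alpha>0$.
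\end{remark}

\section{Conclusions}
\label{sec:conc}

Pairwise comparison lets CAL avoid the cube-root cost of an unknown monotone link. If sparse noisy parities are hard, then on the classes of Assumption \ref{asm:model} efficient algorithms must pay this cost, up to a factor $n^{\varepsilon}$, and Algorithm \ref{alg} pays no more. An efficient root-$n$ substitute for CAL must therefore use regularity that CAL itself does not need. In very sparse models, a H\"older continuous derivative of the link is enough. We have not determined the best efficient exponent for a fixed, small value of $L$.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs}

An arrangement of $N$ hyperplanes in $\mathbb R^m$ has at most $\sum_{i\le m}2^i\binom Ni\le(2N+1)^m$ faces. Hence, for any $N$ vectors in $\mathbb R^d$, the signs of their inner products with an $m$-sparse vector form at most
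\begin{equation}\label{eq:count}
\{d(2N+1)\}^m
\end{equation}
patterns. In particular, $\mathcal H_m$ induces at most $(dn)^{3m}$ orderings of the sample, ties included.

\subsection{Proofs of Section \ref{sssec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:unif}]
(a) Let $\phi_\beta\in[0,1]$ be one quarter of the integrand in (\ref{eq:regret}), let $U_n(\beta)$ be its average over ordered pairs $i\ne j$, and let $N=\lfloor n/2\rfloor$. The statistic $U_n$ is an average, over permutations of the sample, of means over $N$ disjoint pairs. Let $\phi_i$ and $\phi_i'$, $i\le N$, be the values of $\phi_\beta$ on $2N$ independent pairs. Two applications of Jensen's inequality give
\[
E\exp\Big[\frac N2\sup_\beta\{E\phi_\beta-3U_n(\beta)\}\Big]\le E\sup_\beta\exp\Big[\sum_i(\phi_i'-\phi_i)-\frac12\sum_i(\phi_i+\phi_i')\Big].
\]
By exchangeability we may multiply each $\phi_i'-\phi_i$ by an independent random sign. For fixed data and $\beta$, the exponential then has mean at most $1$, since $(\phi_i'-\phi_i)^2\le\phi_i+\phi_i'$. By (\ref{eq:count}) the right side is at most $(dn)^{3m}$. Markov's inequality gives (a).

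For the next three parts, call $(i,j)$ \emph{misranked} by $\beta$ if $\sign(\beta^T(X_i-X_j))\ne\sign(u_i-u_j)$. By (A2),
\begin{equation}\label{eq:mis}
R_n(\beta)\asymp\frac1{n^2}\sum_{(i,j)\text{ misranked}}|u_i-u_j|.
\end{equation}
By (A3) and the Dvoretzky--Kiefer--Wolfowitz inequality, with high probability
\begin{equation}\label{eq:dkw}
n^{-1}\#\{j:|u_j-u_i|\le t\}\le2Lt+2\delta\qquad\text{for all $i$ and all $t\ge0$}.
\end{equation}

(b) Let $\rho_i(\beta)=n^{-1}\sum_j\sign(\beta^T(X_i-X_j))$ and $\Delta=\rho(\beta^*)-\rho(\beta)$. Then $\hat C(\beta^*)-\hat C(\beta)=\langle w,\Delta\rangle_n$ and $R_n(\beta)=\langle\mu,\Delta\rangle_n$. Given $\X$, Hoeffding's inequality and a union bound over the orderings show that $|\langle\xi,\Delta\rangle_n|\lesssim\delta\|\Delta\|_n$ for all $\beta$, with high probability.

Let $a_i$ be the fraction of $j$ for which $(i,j)$ is misranked, so that $|\Delta_i|\le2a_i$. By (\ref{eq:dkw}),
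\[
\frac1n\sum_{j:(i,j)\text{ misranked}}|u_i-u_j|\ge\int_0^\infty(a_i-2\delta-2Lt)_+\,dt=\frac{(a_i-2\delta)_+^2}{4L}.
\]
With (\ref{eq:mis}) this gives $\|\Delta\|_n^2\lesssim R_n(\beta)+\delta^2$. Young's inequality yields (b).

(c) Charge each pair to its member with the larger $|e_i|$. By (\ref{eq:dkw}), the left side is at most $2n^{-1}\sum_i2|e_i|(4L|e_i|+2\delta)\lesssim\|e\|_n^2+\delta^2$.

(d) Put $e=u-f$. A misranked pair with $u_i>u_j$ has $f_i\le f_j$, so $u_i-u_j\le e_i-e_j$. Now apply (\ref{eq:mis}) and (c).

(e) For one ordering, the monotone vectors in $I^n$ have $\|\cdot\|_n$-entropy at most $c/t$ at radius $t$ \citep[Theorem 2.7.5]{VW}. The union over the orderings contains $u$ and has entropy at most $c/t+3m\log(dn)$. Given $\X$, Dudley's inequality in its tail form \citep[Theorem 8.1.6]{Ver} shows that, for each $r>0$, with probability at least $1-2n^{-2}$,
\[
\sup\{|\langle\xi,u-f\rangle_n|:\|u-f\|_n\le r\}\lesssim\sqrt{r/n}+r\delta .
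\]
Take a union bound over the values $r=2^jn^{-1/3}\le4L$, $j\ge0$. The bound then holds for each $f$ with $r=\max(\|u-f\|_n,n^{-1/3})$, and Young's inequality gives (e).

(f) This is Hoeffding's inequality with a union bound over the columns.
\end{proof}

On the event of Lemma \ref{lem:unif}, parts (a) and (b) imply that for $\beta,\beta'\in\mathcal H_m$,
\begin{equation}\label{eq:select}
\hat C(\beta)\ge\hat C(\beta')\quad\Longrightarrow\quad R(\beta)\lesssim R_n(\beta')+\delta^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cal}]
Apply (\ref{eq:select}) with $m=s$ and $\beta'=\beta^*$, and then (A4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Work on the event of Lemma \ref{lem:unif} with $m=(\kappa+1)s$, and put $\bar\delta^2=\delta^2+n^{-2/3}$. Every $\beta_t$ lies in $\mathcal H_m$. Until $\kappa$ is chosen, no constant depends on it.

Consider an epoch that starts with $\|\beta^0-\beta^*\|_2\le r$. The first epoch is one of these. Then $b^*=\beta^*-\beta^0$ lies in the convex hull of $\mathcal V$. Since $|g_t^Tv|\le2\varrho$ on $\mathcal V$, the regret bound for exponential weights \citep[Theorem 2.2]{CBL} gives
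\begin{equation}\label{eq:ew}
\frac1n\sum_tg_t^T(b^*-b_t)\le\frac{\log(2d)}{\theta n}+2\theta\varrho^2\lesssim r\delta .
\end{equation}

We bound each term from below. The residual $w-\hat\mu_t$ has a nonpositive inner product with every $\beta_t$-monotone vector, and in particular with $\X\beta_t$. It also sums to zero on each level set of $\hat\mu_t$. So it is orthogonal to $f_t=Q^{-1}(\hat\mu_t)$, which is $\beta_t$-monotone and lies in $I^n$. Put $e_t=u-f_t$. By (A2) and Lemma \ref{lem:unif}(e),
\begin{align*}
g_t^T(b^*-\tilde b_t)&=\langle w-\hat\mu_t,u-\X\beta_t\rangle_n\\
&\ge\langle\mu-\hat\mu_t,e_t\rangle_n+\langle\xi,e_t\rangle_n\ge\frac{\|e_t\|_n^2}{2L}-c\bar\delta^2 .
\end{align*}

Because $b_t$ is in the convex hull of $\mathcal V$, the greedy choice makes the inner product of $\X(v_l-b_t)$ with $\X\sum_{l'<l}(v_{l'}-b_t)$ nonpositive. Hence $\|\X(\tilde b_t-b_t)\|_n\le2\varrho/\sqrt{\kappa s}=4r/\sqrt\kappa$. Also $\|\mu-\hat\mu_t\|_n\le L\|e_t\|_n$ and $\|\tilde b_t-b_t\|_1\le2\varrho$. By Lemma \ref{lem:unif}(f),
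\[
|g_t^T(\tilde b_t-b_t)|\le\frac{4Lr\|e_t\|_n}{\sqrt\kappa}+cr\delta\le\frac{\|e_t\|_n^2}{4L}+c\Big(\frac{r^2}\kappa+r\delta\Big).
\]
Comparing these two bounds with (\ref{eq:ew}), we find a $t$ with $\|e_t\|_n^2\lesssim r^2/\kappa+\kappa\bar\delta^2$. By Lemma \ref{lem:unif}(d) and (\ref{eq:select}),
\begin{equation}\label{eq:epoch}
\max\{R(\tilde\beta),R(\hat\beta)\}\le c_1(r^2/\kappa+\kappa\bar\delta^2).
\end{equation}

Choose $\kappa\ge64c_1L^3$. If $r\ge\kappa\bar\delta$, then $R(\tilde\beta)\le r^2/(32L^3)$. As $r\le L$, (A4) gives $\|\tilde\beta-\beta^*\|_2\le r/4$. Projection onto $\mathcal H_s$ at most doubles the distance to $\beta^*$, so the next epoch starts within $r/2$ of $\beta^*$.

By induction, (\ref{eq:epoch}) holds in the first epoch with $r<\kappa\bar\delta$. Such an epoch exists because the last radius is at most $1/n$. Thus $R(\hat\beta)\le2c_1\kappa\bar\delta^2$, and (A4) gives the bound on the coefficients.
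\end{proof}

\subsection{Proofs of Section \ref{sssec:lower}}

In this subsection constants may depend on $s$ and $\varepsilon$. After the proof of Lemma \ref{lem:class} they may also depend on $\eta$. All $o(1)$ terms are uniform in $d$, $S$ and $\chi$.

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Let $\ell_1,\dots,\ell_{J+1}$ be the Lagrange polynomials of the atoms of $\nu$. Choose $\tau<1/(J+1)$ so small that $|\ell_i(0)-\ell_i(\tau)|\le3/\{8(J+1)\}$ for all $i$. Let $\nu_p$ put mass $1-p$ at $\tau$, and mass
\[
\frac p{J+1}+(1-p)\{\ell_i(0)-\ell_i(\tau)\}\ge0
\]
at the $i$th atom. For a polynomial $\phi$ of degree at most $J$, interpolation gives $\int\phi\,d\nu_p=(1-p)\phi(0)+p\int\phi\,d\nu$. Take $\phi(t)=t^j$ for $0\le j\le J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:class}]
(A1) is immediate from (\ref{eq:design}). All slopes of $Q$ lie in $[\tau/(2M),M]$, which gives (A2). Each subgroup spreads mass $1/(2K)$ uniformly over an index interval of length $h$, and at most two of these intervals overlap. The index density is therefore at most $M$, which gives (A3).

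For (A4), let $\beta\in\mathcal H_{n^{1/4}}$, $g=\beta-\beta^*$ and $\Delta_l=\sum_{j\ge2}g_jx_{lj}$. Call window $l$ \emph{central} if $a_l\in[1/3,2/3]$. We first show that
\begin{equation}\label{eq:curv}
R(\beta)\gtrsim\frac1K\sum_{l\text{ central}}\ind(\psi_l=0)\min(\Delta_l^2,1).
\end{equation}
Take a type 1 subject from a central window $l$ with $\psi_l=0$, and an independent type 0 subject from a uniform window $l'$. The second true index minus the first is $W=a_{l'}-a_l+h(U'-U)$. The corresponding difference under $\beta$ is $W-\Delta_l$. So the pair is misranked when $W$ is strictly between $0$ and $\Delta_l$.

For large $K$, the density of $W$ is at least $1/(2Kh)=M/2$ at all points of $[-1/4,1/4]$ that are within $h/2$ of a multiple of $Mh$. Put $\bar\Delta=\min(|\Delta_l|,1/4)$. Those of these points that lie between $0$ and $\Delta_l$ have Lebesgue measure at least $\bar\Delta/(2M)$. Therefore
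\[
E[|W|\ind(\text{misranked})]\ge\frac M2\cdot\frac12\Big(\frac{\bar\Delta}{2M}\Big)^2 .
\]
A random pair is of the stated kind with probability $1/(4K)$. Summing over $l$ and using the lower bound on the slope of $Q$ proves (\ref{eq:curv}) for every admissible $t$.

Next fix $g$ and $l$, drop the subscript $l$, and condition on $\psi=0$. Let $j_i$ be the element of $S$ with color $i$, and let $H_i$ be the sum of $g_j$ over $j\notin S$ with color $i$. Then
\[
3\Delta=\sum_ig_{j_i}\sigma_{i,0}+\sum_{j\notin S}g_j(2z_j+\sigma_{\chi(j),z_j}),
\]
where the $z_j$, $j\notin S$, are independent with $P(z_j=0)=1/3$. Given $\sigma$, the variance of $3\Delta$ is at least $\frac29\sum_{j\notin S}g_j^2$. The variance of $E[3\Delta|\sigma]$ is
\[
\frac14\sum_i\{(g_{j_i}+H_i/3)^2+(2H_i/3)^2\}\ge\frac15\sum_ig_{j_i}^2 .
\]
Hence $E\Delta^2\ge\|g\|_2^2/45$.

The variable $\Delta$ is a polynomial of degree two in independent bits, each of which takes both values with probability at least $1/3$. Hypercontractivity \citep[Theorem 10.21]{OD} bounds $E\Delta^4$ by an absolute multiple of $(E\Delta^2)^2$. We apply the Paley--Zygmund inequality and remove the conditioning. For an absolute $c_0>0$ this gives
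\[
P(\psi_l=0,\ |\Delta_l|\ge\|g\|_2/14)\ge c_03^{-k}.
\]

Now let $g$ range over vectors with at most $n^{1/4}+s$ nonzero entries. Treat the threshold as one more coordinate in (\ref{eq:count}). The logarithm of the shatter coefficient of these events on $K$ points is then $O(n^{1/4}\log(dn))=o(K)$. The windows are i.i.d., and about $K/3$ of them are central. By the Vapnik--Chervonenkis inequality, with probability $1-o(1)$, every such $g$ has at least $c_03^{-k}K/4$ central windows in which the event occurs. Together with (\ref{eq:curv}), this proves (A4).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
We have $E[\omega_{lj}|z_{lj}=0]=1$ and $E[\omega_{lj}|z_{lj}=1]=-1/2$, and the coordinates are independent. Put
\[
\hat p_l=\frac12\Big(1-\frac{y_l}{1-2\eta}\Big).
\]
Given $(z,\sigma)$, the $\hat p_l$ are independent with means $p_l$, and $|\hat p_l|\le1/(1-2\eta)$.

Draw $(l,U,B)$ for $n$ subjects and form their covariates by (\ref{eq:design}). By Chernoff's bound, with probability $1-o(1)$ no window has more than $n/K$ subjects of type 1. We condition on draws with this property. The contrast (\ref{eq:contrast}) of a type 0 subject is known, so its outcome can be generated exactly.

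Fix a window $l$ with $m$ subjects of type 1. Then $4mh^2\le n/K^3\le n^{-\varepsilon}$. Let $\mathbb P_0$ be the law of $m$ independent signs with the known means $\mu_i^0=a_l/2+h\tau U_i/2$, and let $\mathbb E_0$ be its expectation. The variables $\zeta_i=w_i/(1+w_i\mu_i^0)$ satisfy $\mathbb E_0\zeta_i=0$ and $|\zeta_i|\le2$. If $t_l=t$, the outcomes of these subjects have density
\[
\Lambda_t=\prod_{i=1}^m(1+ht\zeta_i)=\sum_{j=0}^m(ht)^j\,\mathsf S_j
\]
with respect to $\mathbb P_0$. Here $\mathsf S_j$ is the $j$th elementary symmetric polynomial in the $\zeta_i$. The $\mathsf S_j$ are orthogonal under $\mathbb P_0$, and $h^{2j}\mathbb E_0\mathsf S_j^2\le(4mh^2)^j\le n^{-\varepsilon j}$.

Let $G=\int\Lambda_t\,d\nu(t)-1$, which can be evaluated in time $O(m)$. For large $n$ we have $\mathbb E_0G^2\le1$. By Lemma \ref{lem:mom}, the expansions of $\int\Lambda_t\,d\nu_{p_l}$ and $1+p_lG$ agree up to order $J$. Hence
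\begin{equation}\label{eq:match}
\mathbb E_0\Big(\int\Lambda_t\,d\nu_{p_l}-1-p_lG\Big)^2\le\sum_{j>J}n^{-\varepsilon j}\le2n^{-2}.
\end{equation}

Let $\bar G$ be $G$ truncated to $[-(1-2\eta)/2,(1-2\eta)/2]$. For $t\in[0,1]$ we have $|\log\Lambda_t-ht\sum_i\zeta_i|\le4mh^2\le n^{-\varepsilon}$. Hoeffding's inequality for $\sum_i\zeta_i$ therefore gives $\mathbb P_0(G\ne\bar G)\le2\exp(-cn^\varepsilon)$. By the Cauchy--Schwarz inequality, for large $n$,
\begin{equation}\label{eq:clip}
\mathbb E_0|G-\bar G|\le1/n .
\end{equation}

The last step plays the role of the rejection kernels of \cite{BBH}. Draw two independent vectors $w'$ and $w''$ from $\mathbb P_0$. Use $w'$ as the outcome vector with probability
\[
\frac12+\frac{\hat p_l}2\{\bar G(w')-\bar G(w'')\}\in[0,1],
\]
and use $w''$ otherwise. Given $\hat p_l$, the result has density $1+\hat p_l(\bar G-\mathbb E_0\bar G)$. This is affine in $\hat p_l$, so averaging over $y_l$ gives the density $1+p_l(\bar G-\mathbb E_0\bar G)$. By (\ref{eq:match}) and (\ref{eq:clip}), it is within $O(1/n)$ of the target density $\int\Lambda_t\,d\nu_{p_l}$ in $L_1(\mathbb P_0)$.

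In both experiments the windows are conditionally independent. The total variation distance is thus $O(K/n)+o(1)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}]
Take $L$ from Lemma \ref{lem:class}. Color the variables independently and uniformly. With probability $k!/k^k\ge e^{-k}$, the set $S$ has one element of each color. Assume that this happens. Generate the sample of Lemma \ref{lem:sim} and run the procedure on it for time $T$.

We will decode $S$ from the output and $(z,\sigma)$. By Lemma \ref{lem:sim}, at a cost of $o(1)$ in probability we may analyze the decoder as if the sample came from $P_t$ with a random admissible $t$. By Lemma \ref{lem:class}, the procedure then succeeds with probability at least $2/3-o(1)$.

In case (i), $3h>n^{-1/3-\varepsilon}$ for large $n$. So $S=\{j\ge2:\hat\beta_j>3h\}$.

In case (ii), draw in each window a new type 0 subject with $U$ uniform on $[2/3,1]$, and a new type 1 subject with $U$ uniform on $[0,1/3]$. Mark the window if $\hat f$ gives the first a strictly higher score than the second. By (\ref{eq:contrast}), the first has the larger contrast exactly when $\psi_l=0$, and the two contrasts always differ by at least $h\tau/6$. Let $N_{\rm err}$ count the windows in which the mark disagrees with $\ind(\psi_l=0)$. Each of the two subpopulations has mass $1/(6K)$, so
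\[
R(\hat f)\ge\frac{h\tau}6\cdot\frac{E N_{\rm err}}{36K^2},
\]
where the expectation is over the new subjects. It follows that $EN_{\rm err}/K\lesssim K^2R(\hat f)\lesssim n^{-\varepsilon}$. Hence $N_{\rm err}=o(K)$ with probability $1-o(1)$.

Since $\log d=o(K)$, Hoeffding's inequality gives two more facts with probability $1-o(1)$. There are $(3^{-k}+o(1))K$ windows with $\psi_l=0$. Among them, the fraction with $z_{lj}=0$ is $1/3+o(1)$, uniformly over $j\notin S$. For $j\in S$ this fraction is $1$. So $S$ is the set of $j$ with $z_{lj}=0$ in more than two thirds of the marked windows.

In either case one trial takes time $O(n(T+d))$ and returns $S$ with probability at least $e^{-k}/2$. Among $\lceil4e^k\rceil$ independent trials, $S$ appears with probability at least $1-e^{-2}$. The parity on $S$ agrees with a new label with probability $1-\eta$, and every other parity agrees with probability $1/2$. A constant number of further examples therefore selects $S$ from the candidates with error probability at most $0.1$. The overall success probability exceeds $2/3$.
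\end{proof}

\begin{remark}\label{rmk:bits}
The reduction does not rely on exact real arithmetic. Suppose that $\eta$ is rational and that the procedure reads $X_1$ truncated to $b$ binary digits, where we may assume $b\ge3\log_2n$. Since $h$ is a power of two, drawing $U$ from a dyadic grid reproduces the truncated covariates exactly. It changes each conditional mean by at most $2^{-b}$, and so changes the law of the sample by $o(1)$. All numbers in the reduction are then rationals with $O(nb)$ digits. Its overhead on a Turing machine is a polynomial whose degree does not depend on $s$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) follows from Theorems \ref{thm:cal} and \ref{thm:alg}, since $n^{1/4}\ge(\kappa+1)s$ for large $n$.

For (b) we may assume $\varepsilon\le1/6$. If the claim fails, some efficient procedure meets (i) or (ii) of Theorem \ref{thm:red} for all $s$, all $L$ and all large $n$. Given an instance of ${\rm Parity}(N,k,\eta)$, take $s=k+1$ and $n=\lceil(N+1)^{1/\gamma}\rceil$. Pad the examples with independent signs so that they have $d-1$ variables. Theorem \ref{thm:red} solves the instance in time $O(N^{a'})$, where $a'$ depends only on $\gamma$ and on the exponent $a$ of the procedure. As $a'$ does not depend on $k$, this contradicts Assumption \ref{asm:hard}.
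\end{proof}

\subsection{Proofs of Section \ref{ssec:smooth}}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We estimate $Q'$ roughly and then refine the coefficients a bounded number of times. Each refinement removes the link by local differencing, as in \cite{Yat}, and applies the Dantzig selector of \cite{CT}.

Split the sample into $\lceil30/\alpha\rceil+2$ parts of equal size, up to rounding. Each step below uses a new part and conditions on the earlier ones. The symbols $\X$, $w$, $u$ and $\|\cdot\|_n$ refer to the part in use, whose size is of order $n$. Run Algorithm \ref{alg} on the first part and project its output onto $\mathcal H_s$. By Theorem \ref{thm:alg}, with high probability the result $\check\beta$ satisfies $\|\check\beta-\beta^*\|_2\le n^{-0.3}$, and hence $\|\check\beta-\beta^*\|_1\le n^{-1/4}$.

\emph{Step 1: the slope of the link.} Let $V=\check\beta^TX$ and $\ell_0=n^{-1/36}$. Then $|V-\beta^{*T}X|\le\ell_0^9$. Cut the line into cells of length $\ell_0$. At most $c/\ell_0$ of them can contain $V$. In each cell compute the least squares slope of $w$ on $V$ from the second part and truncate it to $[1/L,L]$, using the value $1$ if it is undefined. Let $\hat q(x)$ be this slope for the cell that contains $\check\beta^Tx$.

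Fix a cell $\mathcal B$ with $p=P(V\in\mathcal B)\ge\ell_0^2$, and let $q$ be the value of $Q'$ at its left end. The least squares slope is the ratio of two U-statistics, whose means are
\begin{align*}
F_1&=E[\{D(X)-D(X')\}(V-V')\ind(V,V'\in\mathcal B)],\\
F_2&=E[(V-V')^2\ind(V,V'\in\mathcal B)].
\end{align*}
By Hoeffding's inequality, with high probability both statistics are within $\ell_0^9=n^{-1/4}$ of their means in every cell. Assumption \ref{asm:smooth} and (A2) give $|F_1-qF_2|\lesssim\ell_0^\alpha F_2+\ell_0^9$. By (A3), $P(|V'-v|\le p/(8L))\le p/2$ for every $v$, so $F_2\gtrsim p^4\ge\ell_0^8$. The estimated slope is therefore within $c\ell_0^\alpha$ of $q$. The other cells have total mass at most $c\ell_0$. Hence
\[
E\{\hat q(X)-Q'(\beta^{*T}X)\}^2\lesssim\ell_0^{2\alpha}+\ell_0\lesssim n^{-\alpha/36}.
\]
Write $\hat q_i=\hat q(X_i)$. By Hoeffding's inequality, on each later part, with high probability,
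\begin{equation}\label{eq:slope}
\|\hat q-Q'(u)\|_n\lesssim n^{-\alpha/72}.
\end{equation}

\emph{Step 2: a restricted eigenvalue bound.} Suppose that we have $\beta^0\in\mathcal H_s$ and a number $r$ with
\[
\|\beta^0-\beta^*\|_2\le r,\qquad c_2\delta_n\le r\le n^{-0.3},
\]
where $c_2$ is a large constant. Let $\ell=13\sqrt{\kappa s}\,r$. Take two partitions of the line into intervals of length $\ell$, shifted from each other by $\ell/2$. Each groups the subjects of a new part according to $\beta^{0T}X_i$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections that subtract the group means, and put
\[
\Sigma(g)=\|\Pi_1\X g\|_n^2+\|\Pi_2\X g\|_n^2 .
\]

Work on the event of Lemma \ref{lem:unif} with $m=(\kappa+1)s$. Let $g$ be $\kappa s$-sparse with $g_1=0$ and $\|g\|_2=r$. A pair misranked by $\beta^*+g$ satisfies
\[
|u_i-u_j|\le|g^T(X_i-X_j)|\le2\sqrt{\kappa s}\,r .
\]
Its $\beta^0$-scores thus differ by at most $6\sqrt{\kappa s}\,r<\ell/2$. So the pair shares a group in some partition $a\in\{1,2\}$, and then $|u_i-u_j|\le|e_i|+|e_j|$ with $e=\Pi_a\X g$. By (A4), (\ref{eq:mis}) and parts (a) and (c) of Lemma \ref{lem:unif},
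\[
r^2/L\le R(\beta^*+g)\lesssim\Sigma(g)+(\kappa+1)\delta_n^2 .
\]
If $c_2$ is large enough in terms of $\kappa$ and $L$, we get $\Sigma(g)\ge c_3\|g\|_2^2$, where $c_3>0$ does not depend on $\kappa$. By homogeneity this holds for all $\kappa s$-sparse $g$ with $g_1=0$.

We extend the bound by Maurey's argument, as in \cite{Oli}. For any nonzero $g$ with $g_1=0$, let $\tilde g$ be the average of $\kappa s$ independent vectors, each equal to $\|g\|_1\sign(g_j)\mathbf e_j$ with probability $|g_j|/\|g\|_1$. Then $E\tilde g=g$, and
\begin{equation}\label{eq:re}
c_3\|g\|_2^2\le E\,\Sigma(\tilde g)\le\Sigma(g)+\frac{2\|g\|_1^2}{\kappa s}.
\end{equation}
We take $\kappa\ge36/c_3$.

\emph{Step 3: refinement.} Put $y^{(a)}_i=(\Pi_aw)_i/\hat q_i$, and define
\[
\Gamma(\beta)=\max_j\Big|\sum_{a=1}^2\langle\Pi_a\X\mathbf e_j,\ y^{(a)}-\Pi_a\X\beta\rangle_n\Big| .
\]
Within a group we have $|u_i-u_j|\le2\ell$. Therefore $|(\Pi_au)_i|\le2\ell$ and
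\[
(\Pi_a\mu)_i=Q'(u_i)(\Pi_au)_i+O(\ell^{1+\alpha}).
\]
By (\ref{eq:slope}) and $\ell\lesssim n^{-1/4}$, the vector $y^{(a)}-\Pi_au$ is the sum of $((\Pi_a\xi)_i/\hat q_i)_i$ and a remainder of norm $O(\ell n^{-\alpha/72})$. Given $\X$, the inner product of the first vector with $\Pi_a\X\mathbf e_j$ has the form $\langle\xi,b\rangle_n$ for a fixed $b$ with $\|b\|_n\le L$. By Hoeffding's inequality, with high probability,
\[
\Gamma(\beta^*)\le\lambda:=c_4\big\{\sqrt s\,r\,n^{-\alpha/72}+\sqrt{\log(dn)/n}\big\}.
\]

Minimize $\|\beta\|_1$ subject to $\beta_1=1$ and $\Gamma(\beta)\le\lambda$, allowing an error of $\lambda$ in both the objective and the bound on $\Gamma$. A subgradient method does this in polynomial time, because the coefficients of the program are bounded, $\|\beta^*\|_1\le\sqrt sL$ and $\lambda\gtrsim n^{-1/2}$. Write the solution as $\beta^*+g$. Since $\beta^*$ is feasible and $s$-sparse,
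\[
\|g\|_1\le2\sqrt s\|g\|_2+\lambda,\qquad\Sigma(g)\le3\lambda\|g\|_1 .
\]
Either $\|g\|_2\le\lambda$ or $\|g\|_1\le3\sqrt s\|g\|_2$. In the second case (\ref{eq:re}) gives $c_3\|g\|_2^2/2\le9\sqrt s\,\lambda\|g\|_2$. So $\|g\|_2\lesssim\sqrt s\,\lambda$ in both cases. Project the solution onto $\mathcal H_s$. As $s\le n^{\alpha/144}$, its distance from $\beta^*$ is at most
\[
c_5(n^{-\alpha/144}r+\delta_n)\le\max(n^{-\alpha/150}r,\ c_2\delta_n)
\]
for large $n$. Here $c_5$ does not depend on $c_2$, and we take $c_2\ge2c_5$.

Start from $\beta^0=\check\beta$ and $r=n^{-0.3}$. Repeat Steps 2 and 3 on the remaining $\lceil30/\alpha\rceil$ parts, each time replacing $\beta^0$ by the new estimate and $r$ by the right side of the last display. Since $n^{-0.3}n^{-30/150}=n^{-1/2}\le c_2\delta_n$, the final error is at most $c_2\delta_n$. A union bound over the steps completes the proof.
\end{proof}

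\begin{thebibliography}{99}
\small
\bibitem[Agarwal et al.(2012)]{ANW} Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \emph{NeurIPS}.
\bibitem[Alon et al.(1995)]{AYZ} Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. \emph{J. ACM} 42.
\bibitem[Balabdaoui et al.(2019)]{BGH} Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. \emph{Scand. J. Statist.} 46.
\bibitem[Brennan et al.(2018)]{BBH} Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.
\bibitem[Cand\`es and Tao(2007)]{CT} Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.
\bibitem[Cavanagh and Sherman(1998)]{CS} Cavanagh, C. and Sherman, R. P. (1998). Rank estimators for monotonic index models. \emph{J. Econometrics} 84.
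\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL} Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem[Chen et al.(2020)]{CKMY} Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. \emph{NeurIPS}.
\bibitem[Cl\'emen\c{c}on et al.(2008)]{CLV} Cl\'emen\c{c}on, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. \emph{Ann. Statist.} 36.
\bibitem[Dai et al.(2022)]{Dai} Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2022). Convergence guarantee for the sparse monotone single index model. \emph{Electron. J. Statist.} 16. arXiv:2105.07587.
\bibitem[Damian et al.(2024)]{Damian} Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
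\bibitem[Diakonikolas et al.(2022)]{DKMR} Diakonikolas, I., Kane, D. M., Manurangsi, P. and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.
\bibitem[Fan(2023)]{SMCAL} Fan, A. (2023). Smoothed concordance-assisted learning for optimal treatment decision in high dimensional data. arXiv preprint.
\bibitem[Fan et al.(2017)]{CAL} Fan, C., Lu, W., Song, R. and Zhou, Y. (2017). Concordance-assisted learning for estimating optimal individualized treatment regimes. \emph{J. R. Stat. Soc. B} 79.
\bibitem[Feldman et al.(2009)]{FGKP} Feldman, V., Gopalan, P., Khot, S. and Ponnuswami, A. K. (2009). On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J. Comput.} 39.
\bibitem[Han et al.(2017)]{Han} Han, F., Ji, H., Ji, Z. and Wang, H. (2017). A provable smoothing approach for high dimensional generalized regression with applications in genomics. \emph{Electron. J. Statist.} 11.
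\bibitem[Kalai and Sastry(2009)]{KS} Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}.
\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\bibitem[Liang et al.(2018)]{SCAL} Liang, S., Lu, W., Song, R. and Wang, L. (2018). Sparse concordance-assisted learning for optimal treatment decision. \emph{J. Mach. Learn. Res.} 18.
\bibitem[Ma and Cai(2026)]{MaCai} Ma, W. and Cai, T. T. (2026). Nonparametric bandits with single-index rewards: optimality and adaptivity. arXiv:2512.24669.
\bibitem[O'Donnell(2014)]{OD} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Oliveira(2016)]{Oli} Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166.
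\bibitem[Valiant(2015)]{Valiant} Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM} 62.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Yatchew(1997)]{Yat} Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Econom. Lett.} 57.
\end{thebibliography}

\end{document}
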